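# SPECTRAL OUTLIERS OF SELF-COUPLED COVARIANCE MATRICES WITH DATA-DEPENDENT GATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the right outliers of $n^{-1}\sum_\ell D_\ell Y_\ell Y_\ell^{\mathsf T}$ when the nonnegative weights $D_\ell$ are chosen after the sample is seen, as in the Gauss–Newton matrix of a trained network. The $Y_\ell\in\mathbb R^d$ come from an isotropic Gaussian mixture, and $n/d\to\phi$. Suppose that the weights take finitely many values with prescribed limiting frequencies. Suppose also that they range over a family that is unchanged by invertible linear maps of the noise coordinates, as holds for the activation patterns of any network with an unconstrained fully connected first layer. If the family has $e^{nH}$ members, we prove that the largest number of eigenvalues more than $\epsilon$ above the bulk is $(H+o(1))/(\kappa\epsilon^{3/2})$, as $d\to\infty$ and then $\epsilon\to0$, with $\kappa$ explicit. For one rectified linear unit active on half of the sample, $H$ is given by Cover's formula. The number of outliers is therefore unbounded on a single level set of the summary statistics, even for pure noise. In contrast, let the weight be an arbitrary bounded nonnegative function of the whole sample vector, fixed in advance, whose limiting law has a regular edge. Then the effective outlier determinant remains valid without any summary subspace, and it has fewer than $q+2\phi$ roots, where $q$ bounds the dimension spanned by the class means.

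*Mathematics Subject Classification (2020).* Primary 60B20; Secondary 60F10, 62H25, 68T07.

*Keywords.* Weighted sample covariance matrices; spectral outliers; data-dependent weights; large deviations; activation patterns.

## 1. Introduction

The Gauss–Newton block of a first-layer unit of a neural network is a weighted covariance matrix $n^{-1}\sum_\ell D_\ell Y_\ell Y_\ell^{\mathsf T}$. For a single rectified linear unit (ReLU) with parameter $w$, the weight is the gate $\mathbf 1\{w^{\mathsf T}Y_\ell>0\}$. Outliers of such matrices are commonly read as signal. Ben Arous, Gheissari, Huang and Jagannath [1] made this precise for Gaussian mixtures. When the weights depend on $q$ fixed projections, the outliers are the roots of a $q\times q$ determinant, which sees the parameter only through its summary statistics. Petkov [20] extended the result to hard gates; see also [13, 15]. In this theory there are at most $q$ right outliers.

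The parameter in these theorems is fixed before the sample is drawn, and the number of projections is bounded. A trained, wide network violates both conditions, and neither case is treated in [20]. We show that the two conditions play opposite roles.

Dependence on the sample changes the picture. For hard gates, the number of outliers that a model can produce is governed by the entropy of its activation patterns, with an exact constant (Theorem 2.1). For example, take one ReLU, pure Gaussian noise and $n=2d$. A fixed $w$ gives bulk edge $2$ and no outlier. Among the $w$ that activate half of the sample, which all have the same bulk, the largest number of eigenvalues above $2+\epsilon$ is

$$(3\sqrt2\,\log 2+o(1))\,\epsilon^{-3/2},$$

as $d\to\infty$ and then $\epsilon\to0$. Thus the effective theory does not hold uniformly in the parameter.

The bound on the number of projections, on the other hand, can be dropped. A fixed weight function of any complexity obeys the same determinant equation and has fewer than $q+2\phi$ outliers (Theorem 2.3).

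For data-dependent weights, Montanari and Wang [18] find Hessian outliers after a bounded number of gradient steps. Xie [28] determines when every ReLU gate activates at least $d$ samples, which is the uniform question for the kernel. Union bounds over subsets of a sample are standard for restricted isometry constants [3, 16], and they bound the extreme eigenvalues from one side. Our main point is that near the edge the union bound is attained, by every family in our class. The exponent $3/2$ and the balance between outliers and entropy also appear in the sum rules of Killip and Simon [12] and in their large-deviation proof [8].

For fixed weights depending on the whole sample vector, Péché [19] determines the bulk and studies where outliers can appear. The results of [6, 26] concern columns whose quadratic forms concentrate. A nonconstant weight destroys this property, although deleting inactive columns restores it for a $\{0,1\}$-valued gate.

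The proof of the main theorem has three parts. First, a polar decomposition separates the randomness that determines the gates from an independent Gaussian matrix (Section 3). Second, we show that two macroscopically different gates have near-edge outliers independently, at exponential scale (Section 4). The reason is that the change of measure creating the outliers of one gate is subcritical for the other. This resembles the noise sensitivity of edge eigenvectors [2]. Third, a second moment is upgraded by concentration, a device due to Frieze [7]. The change of measure is the spherical-integral tilt of [10, 11, 17].

*Scope.* Weights are bounded and nonnegative, the noise is isotropic Gaussian, and only the right edge is studied. We do not determine the largest attainable outlier. The extremal gates are shown to exist; whether a training algorithm finds them is open. For weights with a bounded density we obtain the order of the count but not its constant.

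## 2. Model and main theorems

Fix an integer $q\ge0$ and $\phi>0$. Put $\gamma=1/\phi$ and let $n/d\to\phi$. The samples are i.i.d.,

$$Y_\ell=\mu_{b_\ell}+Z_\ell,\qquad Z_\ell\sim N(0,I_d),$$

where the class $b_\ell$ takes finitely many values and is independent of $Z_\ell$. The means have bounded norm and lie in the span of the first $q$ coordinates. The case $q=0$ is pure noise.

Write $p=d-q$ and $Y_\ell=(v_\ell,x_\ell)\in\mathbb R^q\times\mathbb R^p$, and let $X$ be the $n\times p$ matrix with rows $x_\ell$. The *marks* are the $b_\ell$, the $v_\ell$, and any further variables, such as responses, that together with them are independent of $X$.

We identify $D\in[0,1]^n$ with a diagonal matrix and set

$$M(D)=\frac1n\sum_{\ell=1}^nD_\ell Y_\ell Y_\ell^{\mathsf T}.\tag{2.1}$$

Eigenvalues are listed in decreasing order. By interlacing,

$$\lambda_{q+j}(M(D))\le\lambda_j(n^{-1}X^{\mathsf T}DX)\le\lambda_j(M(D)).\tag{2.2}$$

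For a probability law $\rho$ on $[0,1]$, define the strictly convex function

$$K(t)=\frac\gamma t+\int\frac{s}{1-ts}\,\rho(ds),\qquad 0<t<1.\tag{2.3}$$

Call $\rho$ *regular* if $K$ attains its minimum at some $t_c\in(0,1)$. This holds whenever $\rho(\{1\})>0$. The right edge of the bulk is then $\lambda_+=K(t_c)$ [24].

For $z>\lambda_+$, let $t_-(z)<t_c$ solve $K(t)=z$. For $\lambda_+<z<K(1-)$, let $t_+(z)>t_c$ be the other solution, and put

$$J(z)=\frac12\int_{\lambda_+}^z\big(t_+(u)-t_-(u)\big)\,du.\tag{2.4}$$

Taylor expansion at $t_c$ gives

$$J(\lambda_++\epsilon)=\kappa\epsilon^{3/2}(1+O(\epsilon)),\qquad\kappa=\frac23\sqrt{\frac{2}{K''(t_c)}}.\tag{2.5}$$

A *profile* is a fixed finite list $\mathbf z=(z_1\ge\dots\ge z_k)$ with $z_k>\lambda_+$. Its cost is $J(\mathbf z)=\sum_jJ(z_j)$.

Fix $\omega_d\to0$ with $\omega_d\sqrt n\to\infty$. Let $\mathcal U_d$ be the set of $D\in[0,1]^n$ whose empirical law is within Wasserstein-1 distance $\omega_d$ of $\rho$. The matrices $M(D)$, $D\in\mathcal U_d$, all have the same limiting bulk, simultaneously; this follows from (F1) and (F3) below and a net of mesh $1/n$. Put

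$$N_D(\epsilon)=\#\{j:\lambda_j(M(D))>\lambda_++\epsilon\}.$$

A random finite set $\mathcal D_d\subset\mathcal U_d$ is *admissible* if it is a measurable function of the marks and of the subspace $\operatorname{Ran}X\subset\mathbb R^n$, and is nonempty with probability tending to one.

The basic example is a model with weights $D_\ell=h(\chi,W^{\mathsf T}Y_\ell,\text{marks})$, where $W$ ranges over all $d\times m$ matrices and $\chi$ collects the other parameters. The set of possible arrays $(W^{\mathsf T}Y_\ell)_\ell$ depends on $X$ only through $\operatorname{Ran}X$. If $h$ takes finitely many values, the realizable weight vectors in $\mathcal U_d$ therefore form an admissible family, provided there are any. Width and depth are unrestricted.

**Theorem 2.1** (Entropy formula). *Let $\rho$ have finite support $\mathcal T$ with $1\in\mathcal T$. There are $C,\epsilon_0>0$, depending only on $\rho,\phi,q$, with the following property. For every admissible $\mathcal D_d\subset\mathcal T^n$ and every fixed $\epsilon\in(0,\epsilon_0)$, with probability tending to one,*

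$$\Big|\,\kappa\epsilon^{3/2}\max_{D\in\mathcal D_d}N_D(\epsilon)-\frac1n\log|\mathcal D_d|\,\Big|\le C\sqrt\epsilon\,\log\frac1\epsilon.\tag{2.6}$$

This follows from a count of the weights with a given profile. Call a family *$\delta$-separated* if distinct members are at Euclidean distance at least $\delta\sqrt n$.

**Theorem 2.2** (Outlier profiles). *Let $\rho$ be regular. There are $k_0\in\mathbb N$ and $c>0$, depending only on $\rho,\phi,q$, with the following property. Fix $\eta>0$, $\delta\in(0,1]$ and a profile $\mathbf z$, and let $\mathcal D_d$ be admissible. With probability tending to one:*

1. *If $z_1\le\lambda_++c$, at most $|\mathcal D_d|e^{-n(J(\mathbf z)-\eta)}$ members satisfy $\lambda_{k_0+j}(M(D))\ge z_j$ for all $j\le k$.*
2. *If $z_1\le\lambda_++c\delta^4$ and $\mathcal D_d$ is $\delta$-separated, at least $\lfloor|\mathcal D_d|e^{-n(J(\mathbf z)+\eta)}\rfloor$ members satisfy $\lambda_j(M(D))\ge z_j-\eta$ for all $j\le k$.*

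The constants do not depend on the length $k$ of the profile.

For the last theorem, let $(b_\ell,Z_\ell,T_\ell)$ be i.i.d. copies of $(b,Z,T)$, where $T\in[0,1]$ depends on $(b,Z)$ in an arbitrary way. For instance, $T=h_d(b,Y)$ with $h_d$ measurable. Define the $d\times d$ matrix

$$F_d(z)=\mathbb E\Big[\frac{T}{1-t_-(z)T}\,YY^{\mathsf T}\Big],\qquad z>\lambda_+.\tag{2.7}$$

It is nonincreasing in $z$, so $\lambda_j(F_d(z))=z$ has at most one solution. Call the solution $\zeta_{j,d}$, and set $\zeta_{j,d}=\lambda_+$ if there is none. The values above $\lambda_+$ are the roots of $\det(z-F_d(z))$.

**Theorem 2.3** (Fixed weights). *Suppose that the law of $T$ converges weakly to a regular $\rho$, and let $M_d=M(T_1,\dots,T_n)$. For every fixed $j$,*

$$\lambda_j(M_d)-\zeta_{j,d}\longrightarrow0\quad\text{in probability}.$$

*For all large $d$, fewer than $q+2\phi$ of the $\zeta_{j,d}$ exceed $\lambda_+$.*

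When $T$ depends only on the class and the first $q$ coordinates, (2.7) reduces to the effective matrix of [1, 20].

Sections 3–6 prove Theorems 2.1 and 2.2. Section 7 proves Theorem 2.3, and Sections 8–9 give applications.

## 3. Exact separation of the gates from a Gaussian factor

An admissible family is random and depends on $X$. The next identity lets us freeze it.

**Lemma 3.1.** *Let $n>p$. We may realize $X=O(G^{\mathsf T}G)^{1/2}$, where $O$ is a uniformly random $n\times p$ matrix with orthonormal columns, $G$ is an $n\times p$ standard Gaussian matrix, and $O$, $G$ and the marks are independent. Every admissible family is then a function of $O$ and the marks. For all $D$, the nonzero eigenvalues of $X^{\mathsf T}DX$ are those of*

$$G\Sigma_DG^{\mathsf T},\qquad\Sigma_D=O^{\mathsf T}DO.\tag{3.1}$$

*Proof.* The law of $X$ is invariant under left rotations. Hence $X(X^{\mathsf T}X)^{-1/2}$ is uniform and independent of $X^{\mathsf T}X$, and the latter has the law of $G^{\mathsf T}G$. Clearly $\operatorname{Ran}X=\operatorname{Ran}O$. Both matrices in the last assertion have the nonzero eigenvalues of $\Sigma_DG^{\mathsf T}G$. □

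If $n\le p$, then $\operatorname{Ran}X=\mathbb R^n$ almost surely, and an admissible family is independent of $X$. In that case we put $G=X^{\mathsf T}$ and $\Sigma_D=D$.

## 4. Outliers in a deterministic family of covariances

### 4.1. Statement

Let $G$ be an $m\times r$ standard Gaussian matrix, with $m/n\to\alpha>0$ and $r\le n$. Fix $b>0$ and a finite measure $\varrho$ on $[0,b]$. Assume that

$$K_*(\theta)=\frac\alpha\theta+\int\frac{s}{1-\theta s}\,\varrho(ds),\qquad0<\theta<1/b,\tag{4.1}$$

has an interior minimum $\theta_c$. In this section $\lambda_+$, $\theta_\pm$ and $J$ are defined from $K_*$ as $\lambda_+$, $t_\pm$ and $J$ were defined from $K$.

A sequence of deterministic $r\times r$ matrices $\Sigma$ has *type $\varrho$* if $0\preceq\Sigma\preceq bI$ and $n^{-1}\sum_i\delta_{\lambda_i(\Sigma)}\to\varrho$ weakly. A sequence of families has type $\varrho$ if every selection of members does. Estimates proved for arbitrary sequences of type $\varrho$ are automatically uniform over such families. Put

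$$W_\Sigma=\frac1nG\Sigma G^{\mathsf T},\qquad B_\Sigma=\frac1n\Sigma^{1/2}G^{\mathsf T}G\Sigma^{1/2},\qquad E_\Sigma(\mathbf z)=\{\lambda_j(W_\Sigma)\ge z_j\text{ for all }j\le k\}.$$

The matrices $W_\Sigma$ and $B_\Sigma$ have the same nonzero eigenvalues.

**Proposition 4.1.** *There is $c_*=c_*(\alpha,b,\varrho)>0$ such that the following hold for matrices and families of type $\varrho$, and for $\delta\in(0,1]$.*

(i) *If $z_1<K_*(1/b-)$, then $\mathbb P(E_\Sigma(\mathbf z))=e^{-nJ(\mathbf z)+o(n)}$.*

(ii) *If $z_1\le\lambda_++c_*\delta^4$ and $\|\Sigma-\Sigma'\|_F^2\ge\delta^2n$, then*

$$\mathbb P\big(E_\Sigma(\mathbf z)\cap E_{\Sigma'}(\mathbf z)\big)\le e^{-2nJ(\mathbf z)+o(n)}.$$

(iii) *Let $z_1\le\lambda_++c_*\delta^4$, and let $\mathcal S$ be a finite family with at least $e^{nJ(\mathbf z)}$ members, pairwise separated as in (ii). For every $\eta>0$, with probability tending to one, some $\Sigma\in\mathcal S$ has $\lambda_j(W_\Sigma)\ge z_j-\eta$ for all $j\le k$.*

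For $k=1$, the rate in (i) is that of [11, 17]. The new assertion is (ii).

### 4.2. Standard facts

A probability is called *negligible* if it is $O(e^{-Ln})$ for every $L$.

**(F1) Bulk** [23, 24]. The empirical spectral distribution of $W_\Sigma$ converges to a law $\nu$. Its support has maximum $\lambda_+$, and $\theta_-(z)=\alpha\int(z-x)^{-1}\nu(dx)$. This formula also defines $\theta_-$ off the real axis.

**(F2) Deterministic equivalent** [21]. For nonreal $z$ and deterministic $\Gamma$ of bounded norm, in probability,

$$\frac1n\operatorname{tr}\Gamma\Big[(z-B_\Sigma)^{-1}-z^{-1}\big(I-\theta_-(z)\Sigma\big)^{-1}\Big]\to0.\tag{4.2}$$

**(F3) Concentration.** Let $f$ be Lipschitz on $[0,\infty)$ and eventually constant. Then $n^{-1}\operatorname{tr}\Gamma f(B_\Sigma)$ is an $O(1/n)$-Lipschitz function of $G$. To see this, apply $x\mapsto f(x^2)$ to the symmetric dilation of $G\Sigma^{1/2}/\sqrt n$, and recall that Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. By Gaussian concentration [14], a fixed deviation from the mean has probability at most $2e^{-cn^2}$. In particular, the convergence in (F1) holds at a deterministic rate outside a negligible event.

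**(F4) Spherical integrals** [10]. Let $W$ be deterministic real symmetric $m\times m$ matrices of bounded norm. Suppose that their spectral distributions converge to $\nu$ and that $\lambda_j(W)\to z_j>\max\operatorname{supp}\nu$ for $j\le k$. Let $\beta_1\ge\dots\ge\beta_k$ satisfy $\beta_j\ge\int(z_j-x)^{-1}\nu(dx)$. For a uniformly random orthonormal frame $u_1,\dots,u_k$,

$$\frac1m\log\mathbb E_u\,e^{\frac m2\sum_j\beta_ju_j^{\mathsf T}Wu_j}\to\frac12\sum_j\Big[\beta_jz_j-\log\beta_j-1-\int\log(z_j-x)\,\nu(dx)\Big].$$

### 4.3. Proof of (i)

*The tilt.* Put $\theta_j=\theta_+(z_j)$ and

$$\Lambda=\prod_{j}\det(I-\theta_j\Sigma)^{1/2}\;\mathbb E_u\exp\Big(\frac n2\sum_j\theta_ju_j^{\mathsf T}W_\Sigma u_j\Big).$$

Then $d\mathbb Q=\Lambda\,d\mathbb P$ is a probability measure. All events below are invariant under left rotations of $G$. For such events, $\mathbb Q$ is the law under which the rows of $G$ are independent, row $j\le k$ is $N(0,(I-\theta_j\Sigma)^{-1})$, and the remaining rows form a standard Gaussian matrix $G_0$.

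Suppose that the spectral distribution of $W_\Sigma$ tends to $\nu$ and that $\lambda_j(W_\Sigma)\to z_j$. Then (F4) gives $n^{-1}\log\Lambda\to\sum_j\Phi(\theta_j,z_j)$, where

$$2\Phi(\theta,z)=\theta z-\alpha\log\frac\theta\alpha-\alpha-\alpha\int\log(z-x)\,\nu(dx)+\int\log(1-\theta s)\,\varrho(ds).$$

We have $2\partial_\theta\Phi=z-K_*(\theta)$ and $2\partial_z\Phi=\theta-\theta_-(z)$. Thus $\Phi(\theta_-(z),z)$ is constant, and letting $z\to\infty$ shows that it is zero. The function $\Phi(\theta_+(z),z)$ therefore vanishes at $\lambda_+$, and its derivative is $(\theta_+-\theta_-)/2$. Hence

$$n^{-1}\log\Lambda\to J(\mathbf z).\tag{4.3}$$

*Upper bound.* The density $\Lambda$ is increasing in $W_\Sigma$. On $E_\Sigma(\mathbf z)$, lower the top $k$ eigenvalues to $z_1,\dots,z_k$ and cap the others at $\lambda_+$. By (4.3) and (F3), $\Lambda\ge e^{nJ(\mathbf z)-o(n)}$ on $E_\Sigma(\mathbf z)$ outside a negligible event. So for every event $E'$,

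$$\mathbb P(E_\Sigma(\mathbf z)\cap E')\le e^{-nJ(\mathbf z)+o(n)}\,\mathbb Q(E')+\text{negligible}.\tag{4.4}$$

This proves the upper bound in (i). It also shows that $\|B_\Sigma\|\le\lambda_++o_{\mathbb P}(1)$. Both terms of (4.2) are then Lipschitz near any real $z>\lambda_+$, so (4.2) extends to such $z$.

*The tilt seen by a second covariance.* Let $\Sigma'$ have type $\varrho$, and write

$$\Xi_\theta=\theta\Sigma(I-\theta\Sigma)^{-1},\qquad\Xi'_\theta=\theta\Sigma'(I-\theta\Sigma')^{-1}.$$

Under $\mathbb Q$,

$$B_{\Sigma'}=B_0+n^{-1}VV^{\mathsf T},\qquad B_0=n^{-1}\Sigma'^{1/2}G_0^{\mathsf T}G_0\Sigma'^{1/2}.$$

The $k$ columns of $V$ are independent of each other and of $G_0$, and column $j$ is $N(0,\Gamma_j)$ with $\Gamma_j=\Sigma'^{1/2}(I+\Xi_{\theta_j})\Sigma'^{1/2}$.

Fix $z>\lambda_+$ and put $\theta=\theta_-(z)$. The equation $K_*(\theta)=z$ says that $n^{-1}\operatorname{tr}\Xi'_\theta\to z\theta-\alpha$. Therefore (4.2) gives

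$$\frac1n\operatorname{tr}\Gamma_j(z-B_0)^{-1}=1-\frac{\alpha-n^{-1}\operatorname{tr}\Xi_{\theta_j}\Xi'_\theta}{z\theta}+o_{\mathbb P}(1).\tag{4.5}$$

*Lower bound.* Take $\Sigma'=\Sigma$. From (4.1),

$$\frac1n\operatorname{tr}\Xi_{\theta_j}\Xi_\theta-\alpha\to\theta_j\theta\,\frac{K_*(\theta_j)-K_*(\theta)}{\theta_j-\theta}=\theta_j\theta\,\frac{z_j-z}{\theta_j-\theta}.$$

Thus $n^{-1}V^{\mathsf T}(z-B_0)^{-1}V$ converges to a diagonal matrix whose $j$th entry, minus one, has the sign of $z_j-z$. When $\|B_0\|<z$, this matrix has as many eigenvalues above $1$ as $B_\Sigma$ has above $z$. Hence $\lambda_j(W_\Sigma)\to z_j$ in $\mathbb Q$-probability. The bulk is unchanged, since only $k$ rows were altered.

By (4.3), $\Lambda\le e^{nJ(\mathbf z)+o(n)}$ on an event of $\mathbb Q$-probability tending to one, on which $\lambda_j(W_\Sigma)=z_j+o(1)$. This event has $\mathbb P$-probability at least $e^{-nJ(\mathbf z)-o(n)}$. Apply this to the profile $(z_j+\tau)_j$ and let $\tau\downarrow0$. □

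### 4.4. Proof of (ii)

By (4.4), it suffices to show that

$$\mathbb Q(E_{\Sigma'}(\mathbf z))\le e^{-nJ(\mathbf z)+o(n)}.\tag{4.6}$$

The constants $C$, $c_1$, $c_2$ below depend only on $\alpha,b,\varrho$. Since $K_*''(\theta_c)>0$, for small $c_*$ we have

$$\theta_+(u)-\theta_-(u)\le C\sqrt{c_*}\,\delta^2\qquad(\lambda_+<u\le z_1),\tag{4.7}$$

and $\|\Gamma_j\|\le C$.

*Step 1: the tilt is subcritical for $\Sigma'$.* The equation $K_*'(\theta_c)=0$ says that $n^{-1}\|\Xi_{\theta_c}\|_F^2$ and $n^{-1}\|\Xi'_{\theta_c}\|_F^2$ both tend to $\alpha$. Moreover,

$$(I-\theta_c\Sigma)(\Xi_{\theta_c}-\Xi'_{\theta_c})(I-\theta_c\Sigma')=\theta_c(\Sigma-\Sigma'),$$

and the outer factors are contractions. So $\|\Xi_{\theta_c}-\Xi'_{\theta_c}\|_F^2\ge\theta_c^2\delta^2n$. Expanding the square gives

$$n^{-1}\operatorname{tr}\Xi_{\theta_c}\Xi'_{\theta_c}\le\alpha-\theta_c^2\delta^2/2+o(1).$$

For $\theta\le\theta_c$ we have $\Xi'_\theta\preceq\Xi'_{\theta_c}$. By (4.7), $\|\Xi_{\theta_j}-\Xi_{\theta_c}\|\le C\sqrt{c_*}\delta^2$. For small $c_*$ and large $n$ it follows that

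$$n^{-1}\operatorname{tr}\Xi_{\theta_j}\Xi'_\theta\le\alpha-\theta_c^2\delta^2/4.$$

Thus, for $\lambda_+<z\le\lambda_++1$, the right side of (4.5) is at most $1-4a+o_{\mathbb P}(1)$, where $a=c_1\delta^2$ and $0<c_1\le1/4$.

Fix $\tau\in(0,1/2)$. Put $z=\lambda_++2\tau$ and $f(x)=1/\max(z-x,\tau)$. Let $\Pi$ be the spectral projection of $B_0$ on $(\lambda_++\tau,\infty)$. With probability tending to one, $f(B_0)=(z-B_0)^{-1}$. By (F3), outside a negligible event for $G_0$,

$$\operatorname{rank}\Pi=o(n),\qquad n^{-1}\operatorname{tr}\Gamma_jf(B_0)\le1-3a\quad(j\le k).\tag{4.8}$$

Note that (4.8) allows $B_0$ to have outliers.

*Step 2: raising eigenvalues has a linear cost.* Condition on a $G_0$ satisfying (4.8). Write the columns of $V$ as $\Gamma_j^{1/2}\xi_j$, with $\xi=(\xi_j)$ standard Gaussian. Let $\mathcal K$ be the set of $\xi$ for which

$$\|\Pi V\|_F^2\le o(n),\qquad n^{-1}V^{\mathsf T}f(B_0)V\preceq(1-2a)I_k.$$

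The first quantity has mean $O(k\operatorname{rank}\Pi)$. The second has a diagonal mean bounded by (4.8), and its entries have variance $O(1/n)$. For a suitable deterministic $o(n)$, the set $\mathcal K$ therefore has probability at least $1/2$. By Gaussian isoperimetry, $R=\operatorname{dist}(\xi,\mathcal K)$ satisfies $\mathbb Q(R\ge s\mid G_0)\le e^{-s^2/2}$.

Let $\widetilde V$ correspond to a nearest point of $\mathcal K$. Put $V_1=(I-\Pi)\widetilde V$ and $V_2=V-V_1$. Then $\|V_2\|_F^2\le CR^2+o(n)$, and

$$B_{\Sigma'}\preceq B_1+\frac{1+a^{-1}}nV_2V_2^{\mathsf T},\qquad B_1=B_0+\frac{1+a}nV_1V_1^{\mathsf T}.$$

The matrix $B_1$ commutes with $\Pi$ and equals $B_0$ on $\operatorname{Ran}\Pi$. On $\operatorname{Ker}\Pi$ we have $f(B_0)=(z-B_0)^{-1}$. Since $(1+a)(1-2a)<1$, it follows that $B_1\preceq z$ there. Hence

$$\lambda_j(B_1)\le\max(\lambda_j(B_0),z).$$

Adding a positive semidefinite matrix lowers no eigenvalue, and the total increase equals its trace. Therefore

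$$\sum_{j\le k}\big(\lambda_j(B_{\Sigma'})-\max(\lambda_j(B_0),z)\big)_+\le\frac{CR^2}{an}+o(1).$$

The tail bound for $R$ now gives, for some $c_2>0$,

$$\mathbb Q\big(E_{\Sigma'}(\mathbf z)\mid G_0\big)\le\exp\Big(-c_2\delta^2n\sum_j\big(z_j-\max(\lambda_j(B_0),z)\big)_++o(n)\Big).\tag{4.9}$$

*Step 3: comparison of the two costs.* Let $y_j$ be $\min\{z_j,\max(\lambda_j(B_0),\lambda_+)\}$, rounded down to the grid $\lambda_++\tau\mathbb Z$. The list $\mathbf y$ is nonincreasing and takes boundedly many values. Apply (i) to $G_0$ and the entries with $y_j>\lambda_+$. Each value then has probability at most $e^{-nJ(\mathbf y)+o(n)}$, where $J(\lambda_+)=0$. Given that value, the sum in (4.9) is at least $\sum_j(z_j-y_j-3\tau)$.

By (4.7), $J'\le c_2\delta^2$ on $[\lambda_+,z_1]$ once $c_*$ is small. Hence

$$J(y_j)+c_2\delta^2(z_j-y_j)\ge J(z_j).$$

Summing over $\mathbf y$ bounds the left side of (4.6) by $\exp(-nJ(\mathbf z)+3c_2k\tau n+o(n))$. Let $\tau\downarrow0$. □

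### 4.5. Proof of (iii)

Let $U$ count the $\Sigma\in\mathcal S$ for which $E_\Sigma(\mathbf z)$ occurs. By (i), (ii) and $|\mathcal S|\ge e^{nJ(\mathbf z)}$,

$$\mathbb P(U>0)\ge\frac{(\mathbb EU)^2}{\mathbb EU^2}\ge e^{-o(n)}.$$

The event $\{U>0\}$ equals $\{\Psi\ge0\}$, where

$$\Psi(G)=\max_{\Sigma\in\mathcal S}\,\min_{j\le k}\big(\lambda_j(W_\Sigma)^{1/2}-z_j^{1/2}\big).$$

Singular values are $1$-Lipschitz, so $\Psi$ is $\sqrt{b/n}$-Lipschitz. Thus $\mathbb P(|\Psi-\mathbb E\Psi|\ge s)\le2e^{-ns^2/(2b)}$. Comparing the two bounds gives $\mathbb E\Psi\ge-o(1)$, and then $\Psi\ge-o_{\mathbb P}(1)$. □

## 5. Uniform control of the compressed weights

Assume $n>p$, so that $\gamma\le1$. We check that Proposition 4.1 applies to the matrices $\Sigma_D$ of (3.1), and that freezing $O$ does not change the rate near the edge.

Put

$$\vartheta(t)=t+\frac{1-\gamma}{K(t)}.$$

Since $K'\le0$ on $(0,t_c]$, we have $\vartheta'\ge1$ there. Choose $t_c<t_1<t_2<1$ with $\vartheta'>0$ on $(0,t_2]$, and set $b=1/\vartheta(t_1)$.

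**Lemma 5.1.** *There are an integer $k_1$ and a measure $\varrho$ on $[0,b]$, depending only on $\rho$ and $\phi$, such that with probability tending to one, simultaneously for all $D,D'\in\mathcal U_d$:*

(a) *$\Sigma_D$ has at most $k_1$ eigenvalues above $b$;*

(b) *$n^{-1}\sum_i\delta_{\lambda_i(\Sigma_D)}$ is within bounded-Lipschitz distance $o(1)$ of $\varrho$;*

(c) *$\|\Sigma_D-\Sigma_{D'}\|_F\ge\gamma|D-D'|-o(\sqrt n)$.*

*The error terms are deterministic. With $\alpha=1$, the function (4.1) has an interior minimum. It defines the same $\lambda_+$ as $K$, and the same $J$ on $(\lambda_+,K(t_1))$.*

*Proof.* A $1$-Lipschitz function of $O$ deviates from its median by $s$ with probability at most $2e^{-cns^2}$ [14]. For $\|\Delta\|\le1$, the map $O\mapsto O^{\mathsf T}\Delta O$ is $2$-Lipschitz in Frobenius norm.

(a) There is nothing to prove if $b\ge1$. Otherwise $\gamma<1$. Put $t=t_2$, choose $b'\in(1/\vartheta(t),b)$, and fix $D\in\mathcal U_d$. The inequality $\|\Sigma_D\|\ge b'$ holds exactly when $\operatorname{Ran}O$ meets

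$$\mathcal C=\{y\in\mathbb R^n:|y|=1,\ y^{\mathsf T}Dy\ge b'\}.$$

For $y\in\mathcal C$ and $g\in\mathbb R^n$, the Cauchy–Schwarz inequality gives

$$\langle g,y\rangle^2\le(1-tb')\,g^{\mathsf T}(I-tD)^{-1}g.$$

By (2.3), $\int(1-ts)^{-1}\rho(ds)=1-\gamma+tK(t)=K(t)\vartheta(t)$. So the squared Gaussian width of $\mathcal C$, divided by $n$, is asymptotically at most

$$(1-tb')K(t)\vartheta(t)<K(t)\vartheta(t)-tK(t)=1-\gamma.$$

We use Gordon's theorem [9]: a uniform subspace of codimension $L\to\infty$ misses, with probability tending to one, a closed subset of the sphere whose squared Gaussian width is at most $(1-c)L$. Hence $\|\Sigma_D\|<b'$ with probability tending to one.

Thus $\|(\Sigma_D-b')_+\|_F$ has median zero, and it exceeds $s$ with probability at most $2e^{-cns^2/4}$. The set $\mathcal U_d$ contains a net of at most $C^n$ points with mesh $(b-b')/2$ in the supremum norm. For a large constant $s$, the union bound over this net tends to zero. Since $\|\Sigma_D-\Sigma_{D'}\|\le\|D-D'\|_\infty$, (a) holds with $k_1=\lceil4s^2/(b-b')^2\rceil$.

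(b) For each deterministic sequence $D\in\mathcal U_d$, the measure converges to a limit $\varrho$ determined by $\rho$ and $\gamma$, by asymptotic freeness [4]. Normalized traces of Lipschitz functions of $\Sigma_D$ are $O(n^{-1/2})$-Lipschitz in $O$, so fixed deviations have probability at most $2e^{-cn^2}$. A net of mesh $1/n$, which has at most $(n+1)^n$ points, makes the convergence uniform. By (a), $\varrho$ is supported in $[0,b]$.

(c) Let $P=OO^{\mathsf T}$ and $\Delta=D-D'$. By exchangeability,

$$\mathbb E\|O^{\mathsf T}\Delta O\|_F^2=(\mathbb EP_{11}^2-\mathbb EP_{12}^2)|\Delta|^2+(\operatorname{tr}\Delta)^2\,\mathbb EP_{12}^2\ge\Big(\frac{p^2}{n^2}-\frac1{n-1}\Big)|\Delta|^2.$$

Deviations of $\|O^{\mathsf T}\Delta O\|_F$ of order $\sqrt n$ have probability at most $2e^{-cn^2}$. Apply the same net to pairs $(D,D')$.

Finally, fix a sequence $D\in\mathcal U_d$. The $n\times n$ matrix $G\Sigma_DG^{\mathsf T}$ has the spectrum of $X^{\mathsf T}DX$ together with $n-p$ zeros. Applying (F1) to both matrices gives

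$$\theta_-(z)=t_-(z)+(1-\gamma)/z$$

for large $z$. So $K_*(\vartheta(t))=K(t)$ for small $t$, and by analyticity for all $t\in(0,t_1)$. It follows that $\theta_c=\vartheta(t_c)<1/b$ and $\theta_\pm(z)=t_\pm(z)+(1-\gamma)/z$. In particular $\theta_+-\theta_-=t_+-t_-$. □

## 6. Outlier counts

*Proof of Theorem 2.2.* We may treat separately the indices $d$ with $n>p$ and those with $n\le p$.

Let $n>p$. Condition on the marks and on an $O$ satisfying Lemma 5.1. Then $\mathcal D_d$ is deterministic and $G$ is standard Gaussian. Let $\widetilde\Sigma_D$ be $\Sigma_D$ with its eigenvalues capped at $b$. These matrices form a family of type $\varrho$, and $\Sigma_D-\widetilde\Sigma_D$ is positive semidefinite of rank at most $k_1$. With $k_0=q+k_1$, (2.2) and Lemma 3.1 give

$$\lambda_{k_0+j}(M(D))\le\lambda_j(W_{\widetilde\Sigma_D})\le\lambda_j(M(D)).\tag{6.1}$$

If $|D-D'|\ge\delta\sqrt n$, Lemma 5.1(c) gives $\|\widetilde\Sigma_D-\widetilde\Sigma_{D'}\|_F\ge\gamma\delta\sqrt n/2$ for large $d$.

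If $n\le p$, condition on the marks and take $\widetilde\Sigma_D=D$, $\alpha=\gamma$, $b=1$ and $\varrho=\rho$. Then (6.1) holds and distances are preserved.

By (6.1) and Proposition 4.1(i), the conditional expectation of the count in (1) is at most $|\mathcal D_d|e^{-nJ(\mathbf z)+o(n)}$. Markov's inequality proves (1).

For (2), assume $|\mathcal D_d|\ge e^{n(J(\mathbf z)+\eta)}$, since otherwise the claim is empty. Select at least $|\mathcal D_d|e^{-nJ(\mathbf z)}/4$ disjoint blocks of $\lceil e^{nJ(\mathbf z)}\rceil$ members. For small $c$, Proposition 4.1(iii) applies to each block, with failure probability $o(1)$ uniformly over blocks. By Markov's inequality, at least half of the blocks succeed with probability tending to one. Now use (6.1). □

*Proof of Theorem 2.1.* Put $H=n^{-1}\log|\mathcal D_d|\le\log|\mathcal T|$. The integers $k$ chosen below are random but bounded for fixed $\epsilon$. We apply Theorem 2.2 to all their possible values at once.

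For the upper bound, let $J_\epsilon=J(\lambda_++\epsilon)$ and $k=\lfloor H/J_\epsilon\rfloor+2$. Use (1) with all $z_j=\lambda_++\epsilon$ and $\eta=J_\epsilon/2$. The count is less than one, so

$$\max_DN_D(\epsilon)\le H/J_\epsilon+k_0+2.$$

For the lower bound, let $\delta^4=2\epsilon/c$. Two points of $\mathcal T^n$ at distance less than $\delta\sqrt n$ differ in at most $C\delta^2n$ places. Such a ball therefore contains at most $\exp(C\delta^2\log(1/\delta)\,n)$ points. Greedy selection in lexicographic order gives an admissible $\delta$-separated subfamily with at least $e^{nH'}$ members, where

$$H'=H-C\sqrt\epsilon\log(1/\epsilon).\tag{6.2}$$

Put $z=\lambda_++\epsilon+\epsilon^2$, $\eta=\epsilon^2/2$ and $k=\lfloor(H'-\eta)/J(z)\rfloor$. If $k\ge1$, part (2) with all $z_j=z$ gives a member with $N_D(\epsilon)\ge k$. If $k\le0$, this inequality is trivial. Together with (2.5), the two bounds prove (2.6). □

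## 7. Fixed weights without a summary subspace

We prove Theorem 2.3. The first lemma shows that any weight is effectively independent of the sample outside a small deterministic subspace.

**Lemma 7.1.** *There is a deterministic subspace $\mathcal V$ of dimension $O(\log^2n)$, containing the first $q$ coordinates, with the following property. Let $P^\perp$ project onto $\mathcal V^\perp$. On an enlarged probability space,*

$$\|P^\perp(M_d-M_d')P^\perp\|\to0\quad\text{in probability},\qquad M_d'=\frac1n\sum_\ell T'_\ell g_\ell g_\ell^{\mathsf T},$$

*where the $T'_\ell$ have the law of $T$, the $g_\ell$ are $N(0,I_d)$, and all these variables are independent.*

*Proof.* Let $\bar T=\lfloor nT\rfloor/n$, and let $\mathbb G$ be standard Gaussian measure on $\mathbb R^d$. Suppose that $\bar T=a$ has probability $\pi_a>0$. The conditional law $\mathbb G_a$ of $Z$ then satisfies $\mathbb G_a\le\mathbb G/\pi_a$.

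For a closed set $S$ with closed $s$-neighbourhood $S^s$, one has $\mathbb G(S)(1-\mathbb G(S^s))\le e^{-s^2/4}$ [14]. One of the two factors is at most $e^{-s^2/8}$. In either case,

$$\mathbb G_a(S)\le\mathbb G(S^s)+e^{-s^2/8}/\pi_a.$$

By Strassen's theorem [25], $\mathbb G_a$ and $\mathbb G$ can be coupled so that the distance exceeds $s$ with probability at most $e^{-s^2/8}/\pi_a$. Take $s^2=24\log n$ and sum over the at most $n+1$ values of $a$. We obtain a standard Gaussian $g$, independent of $\bar T$, with $\mathbb P(|Z-g|>s)\le2n^{-2}$. Draw $T'$ from the law of $T$ given $\bar T$, using fresh randomness. Then $T'$ is independent of $g$, and $|T-T'|\le1/n$. Do this independently for each sample.

Put $\Delta=(Z-g)\mathbf 1\{|Z-g|\le s\}$. With probability tending to one, $Z_\ell=g_\ell+\Delta_\ell$ for all $\ell$. Also

$$\operatorname{tr}\mathbb E\Delta\Delta^{\mathsf T}\le s^2,\qquad\mathbb E\Big\|\frac1n\sum_\ell\Delta_\ell\Delta_\ell^{\mathsf T}-\mathbb E\Delta\Delta^{\mathsf T}\Big\|_F^2\le\frac{s^4}n.$$

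Let $\mathcal V$ be spanned by the first $q$ coordinates and the eigenvectors of $\mathbb E\Delta\Delta^{\mathsf T}$ with eigenvalue above $1/\log n$. The matrix with columns $P^\perp\Delta_\ell/\sqrt n$ has norm $o_{\mathbb P}(1)$. The matrix with columns $g_\ell/\sqrt n$ has norm $O_{\mathbb P}(1)$. The claim follows. □

Section 4 applies to $M'_d$ conditionally on the $T'_\ell$. Hence $M_d$ has the bulk determined by $\rho$, and

$$\|P^\perp M_dP^\perp\|\le\lambda_++o_{\mathbb P}(1).\tag{7.1}$$

The next lemma is the usual leave-one-out computation, as in [15]. We extend $t_-$ and $F_d$ to nonreal $z$ by (F1).

**Lemma 7.2.** *Let $\operatorname{Im}z>0$, and let $P$ be a deterministic orthogonal projection of rank $O(\log^2n)$. Then*

$$\big\|P\big[(z-M_d)^{-1}-(z-F_d(z))^{-1}\big]P\big\|\to0\quad\text{in probability}.$$

*Proof.* Constants may depend on $z$. Let $R=(z-M_d)^{-1}$, and let $R_\ell$ be the resolvent with sample $\ell$ removed. Put $\chi_\ell=n^{-1}Y_\ell^{\mathsf T}R_\ell Y_\ell$ and $\bar\chi=\mathbb E\chi_1$. Since $\operatorname{Im}(z\chi_\ell)\le0$, both $|1-T_\ell\chi_\ell|$ and $|1-T_\ell\bar\chi|$ are at least $\operatorname{Im}z/|z|$. The Sherman–Morrison formula gives

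$$R-R_\ell=\frac{T_\ell\,R_\ell Y_\ell Y_\ell^{\mathsf T}R_\ell}{n(1-T_\ell\chi_\ell)},\qquad zR-I=\frac1n\sum_\ell\frac{T_\ell\,R_\ell Y_\ell Y_\ell^{\mathsf T}}{1-T_\ell\chi_\ell}.$$

Let $u,v$ be deterministic unit vectors. By the first identity, $u^{\mathsf T}(R-R_\ell)v$ is $O(1/n)$ in $L^2$. The Efron–Stein inequality then gives $\operatorname{Var}(u^{\mathsf T}Rv)\le C/n$. The same bound holds for $n^{-1}\operatorname{tr}R_1$. Together with the variance of a Gaussian quadratic form, this gives $\mathbb E|\chi_1-\bar\chi|^2\le C/n$.

In the second identity, replace $\chi_\ell$ by $\bar\chi$. The expected error between $u$ and $v$ is at most

$$C\,\|\chi_1-\bar\chi\|_{L^2}\,\|u^{\mathsf T}R_1Y_1\|_{L^4}\,\|Y_1^{\mathsf T}v\|_{L^4}\le Cn^{-1/2}.$$

Since $R_1$ is independent of $(Y_1,T_1)$, we obtain

$$\|(\mathbb ER)(z-\bar F)-I\|\le Cn^{-1/2},\qquad\bar F=\mathbb E\Big[\frac{T}{1-\bar\chi T}YY^{\mathsf T}\Big].$$

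Here $\operatorname{Im}\bar F\preceq0$, so $\|(z-\bar F)^{-1}\|\le1/\operatorname{Im}z$. Therefore

$$\mathbb E\big\|P[R-(z-\bar F)^{-1}]P\big\|_F^2\le C(\operatorname{rank}P)^2/n.$$

Convergence of the bulk gives $\bar\chi\to t_-(z)$, so $\|\bar F-F_d(z)\|\to0$. □

*Proof of Theorem 2.3.* We first bound the number of roots. Let $z>\lambda_+$, $t=t_-(z)$ and $\psi=T/(1-tT)$. The compression of $F_d(z)$ to the last $p$ coordinates is

$$(\mathbb E\psi)I+\Theta,\qquad\Theta=\mathbb E[\psi(xx^{\mathsf T}-I)].$$

For symmetric $S$ we have $\operatorname{tr}S\Theta=\operatorname{Cov}(\psi,x^{\mathsf T}Sx)$ and $\operatorname{Var}(x^{\mathsf T}Sx)=2\|S\|_F^2$. Hence

$$\|\Theta\|_F^2\le2\operatorname{Var}\psi.\tag{7.2}$$

Under the limiting law $\rho$, the relations $K(t)=z$ and $K'(t)\le0$ read $t(z-\mathbb E\psi)=\gamma$ and $t^2\mathbb E\psi^2\le\gamma$. Since $\mathbb E\psi>0$, the continuous function $t^2\operatorname{Var}\psi$ has maximum strictly below $\gamma$ on $[0,t_c]$. The finite-$d$ quantities converge to these uniformly in $t$. So, for large $d$ and all $z>\lambda_+$, the number of eigenvalues of $\Theta$ that are at least $z-\mathbb E\psi$ is at most

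$$\frac{2\operatorname{Var}\psi}{(z-\mathbb E\psi)^2}<\frac2\gamma.$$

By interlacing, fewer than $q+2\phi$ of the $\zeta_{j,d}$ exceed $\lambda_+$.

The roots are bounded, so we may pass to a subsequence along which they all converge. Fix $z>\lambda_+$ different from the limits. Each function $z\mapsto z-\lambda_j(F_d(z))$ increases with slope at least one. Therefore $\|(z-F_d(z))^{-1}\|\le C$ for large $d$.

Add to $\mathcal V$ the eigenvectors of $\Theta$ with eigenvalue above $\gamma/(2t)$. By (7.2) there are boundedly many. By this choice and (7.1), the compressions of $z-F_d(z)$ and $z-M_d$ to $\mathcal V^\perp$ are uniformly positive definite, with probability tending to one. Let $S_F(z)$ and $S_M(z)$ be the corresponding Schur complements on $\mathcal V$.

Both are bounded and Lipschitz along a short vertical segment starting at $z$. At $z+i\eta$, their inverses are the two compressions in Lemma 7.2, so $\|S_M(z+i\eta)-S_F(z+i\eta)\|\to0$ in probability. Letting $\eta\downarrow0$ gives the same convergence at $z$.

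Since $\|S_F(z)^{-1}\|\le C$, the two Schur complements have the same number of negative eigenvalues with probability tending to one. These numbers are $\#\{j:\lambda_j(M_d)>z\}$ and $\#\{j:\zeta_{j,d}>z\}$. Finally, convergence of the bulk gives $\lambda_j(M_d)\ge\lambda_+-o_{\mathbb P}(1)$ for each fixed $j$. □

## 8. ReLU gates

For $\rho=\mathrm{Bernoulli}(\pi)$ we have $K(t)=\gamma/t+\pi/(1-t)$, and

$$\lambda_+=(\sqrt\pi+\sqrt\gamma)^2,\qquad\kappa=\frac{2(\pi\gamma)^{1/4}}{3\lambda_+}.\tag{8.1}$$

Let $D_w$ have entries $\mathbf 1\{w^{\mathsf T}Y_\ell>0\}$. Then $M(D_w)$ is the Gauss–Newton matrix of the unit $Y\mapsto\max(w^{\mathsf T}Y,0)$ under squared loss. Call $w$ *balanced* if it activates a fraction of the sample within $\omega_d$ of $1/2$. Write $\mathsf h(s)=-s\log s-(1-s)\log(1-s)$.

**Corollary 8.1.** *Let $\lambda_+=(2^{-1/2}+\phi^{-1/2})^2$. For every small fixed $\epsilon>0$, with probability tending to one,*

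$$\max_{w\ \mathrm{balanced}}N_{D_w}(\epsilon)=\Big[\frac32(2\phi)^{1/4}\lambda_+\,\mathsf h\big(\min(\phi^{-1},\tfrac12)\big)+O\big(\sqrt\epsilon\log\tfrac1\epsilon\big)\Big]\epsilon^{-3/2}.$$

*The same formula holds if $w$ is also required to be a unit vector orthogonal to all class means.*

*Proof.* By Cover's theorem [5], $n$ points in general position in $\mathbb R^d$ have exactly

$$C(n,d)=2\sum_{i=0}^{d-1}\binom{n-1}i$$

strict homogeneous sign patterns. For $w\ne0$, ties give no new gates. Indeed, the tied samples are linearly independent, so a small change of $w$ makes all of them inactive. Both $n^{-1}\log C(n,d)$ and $n^{-1}\log C(n,p)$ tend to $\mathsf h(\min(\gamma,1/2))$.

Now take $w$ supported on the last $p$ coordinates. There are $C(n,p)$ patterns. Changing the sign of $x_\ell$ preserves the law of $X$ and flips bit $\ell$ of every pattern. Hence, as in Wendel's argument [27], each element of $\{0,1\}^n$ is a pattern with the same probability $2^{-n}C(n,p)$. Since $\omega_d\sqrt n\to\infty$, the expected number of unbalanced patterns is $o(C(n,p))$.

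The balanced gates of these $w$, and the balanced gates of all $w$, therefore form two admissible families with the same limiting entropy. Apply Theorem 2.1 and (8.1) to both. The family in the last assertion lies between them. □

All parameters in the last assertion have the same summary statistics in the sense of [1].

**Remark 8.2** (Infinitely many outliers). Let $z_j=\lambda_++\epsilon j^{-a}$ for $j\ge1$, with $a>0$. If $a>2/3$, the total cost is $O(\epsilon^{3/2})$. For small $\epsilon$, Theorem 2.2(2), (6.2) and a diagonal argument give data-dependent balanced $w_d$ such that

$$\lambda_j(M(D_{w_d}))\ge z_j-o_{\mathbb P}(1)\quad\text{for every fixed }j.$$

If $a\le2/3$, every tail of the cost diverges, and Theorem 2.2(1) shows that no such sequence exists.

## 9. Examples and further consequences

### 9.1. Arbitrary selection rules

Let $\rho$ be as in Theorem 2.1. The deterministic family $\mathcal U_d\cap\mathcal T^n$ is admissible, and its entropy tends to the Shannon entropy of $\rho$. So (2.6) bounds the outliers of every rule that chooses weights from this set, whether or not the rule is linearly invariant. For example, over all subsets of $(\pi\pm\omega_d)n$ samples, with $0<\pi<1$, the largest number of eigenvalues above $\lambda_++\epsilon$ is

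$$\Big[\frac{3\lambda_+\mathsf h(\pi)}{2(\pi\gamma)^{1/4}}+O\big(\sqrt\epsilon\log\tfrac1\epsilon\big)\Big]\epsilon^{-3/2}.$$

### 9.2. Continuous weights

Continuous weights gain a logarithm over hard gates.

**Corollary 9.1.** *Let $\rho$ be regular with bounded density, and let $\eta>0$. For every sufficiently small fixed $\epsilon$, with probability tending to one,*

$$\frac14-\eta\le\frac{\kappa\epsilon^{3/2}}{\log(1/\epsilon)}\max_{D\in\mathcal U_d}N_D(\epsilon)\le1+\eta.$$

*The upper bound holds for every regular $\rho$.*

*Proof.* Let $\tau=\epsilon/\log(1/\epsilon)$. The set $\mathcal U_d$ contains a net of mesh $\tau$ in the supremum norm with at most $(1+1/\tau)^n$ points. With probability tending to one, passing from any $D$ to a nearest net point changes $M(D)$ by at most $C\tau$ in norm. Theorem 2.2(1), applied to the net at level $\lambda_++\epsilon-C\tau$, gives the upper bound.

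For the lower bound, $\rho^{\otimes n}(\mathcal U_d)\to1$, while a Euclidean ball of radius $\delta\sqrt n$ has $\rho^{\otimes n}$-measure at most $(C\delta)^n$. A maximal $\delta$-separated subset of $\mathcal U_d$ therefore has at least $(C\delta)^{-n}/2$ points. Apply Theorem 2.2(2) with $\delta^4=2\epsilon/c$, as in Section 6. □

### 9.3. Information carried by outliers

The rate $J$ also bounds how much the weights must know about the noise. The argument is the change of measure used in adaptive data analysis [22].

**Corollary 9.2.** *Let $\rho$ be regular, let $D$ be any random element of $\mathcal U_d$, and let $\mathbf z$ be a profile with $z_1<K(1-)$. Suppose that $\lambda_{q+j}(M(D))\ge z_j$ for all $j\le k$, with probability tending to one. Then the mutual information between $D$ and $X$ is at least $nJ(\mathbf z)-o(n)$ nats.*

*Proof.* Let $E$ be the event that $\lambda_j(n^{-1}X^{\mathsf T}DX)\ge z_j$ for all $j\le k$. By (2.2), $\mathbb P(E)\to1$. Under the product $\mathbb P'$ of the laws of $D$ and $X$, Proposition 4.1(i) gives $\mathbb P'(E)\le e^{-nJ(\mathbf z)+o(n)}$. By the data-processing inequality, the relative entropy of the joint law with respect to $\mathbb P'$ is at least $\mathbb P(E)\log(1/\mathbb P'(E))-\log2$. □

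## References

[1] G. Ben Arous, R. Gheissari, J. Huang, and A. Jagannath, *Local geometry of high-dimensional mixture models: Effective spectral theory and dynamical transitions*, 2025, arXiv:2502.15655.

[2] C. Bordenave, G. Lugosi, and N. Zhivotovskiy, *Noise sensitivity of the top eigenvector of a Wigner matrix*, Probability Theory and Related Fields **177** (2020), 1103–1135.

[3] E. J. Candès and T. Tao, *Decoding by linear programming*, IEEE Transactions on Information Theory **51** (2005), 4203–4215.

[4] B. Collins and P. Śniady, *Integration with respect to the Haar measure on unitary, orthogonal and symplectic group*, Communications in Mathematical Physics **264** (2006), 773–795.

[5] T. M. Cover, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Transactions on Electronic Computers **14** (1965), 326–334.

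[6] Z. Fan, R. Ma, E. Paquette, and Z. Wang, *Anisotropic local law for non-separable sample covariance matrices*, 2026, arXiv:2602.17960.

[7] A. M. Frieze, *On the independence number of random graphs*, Discrete Mathematics **81** (1990), 171–175.

[8] F. Gamboa, J. Nagel, and A. Rouault, *Sum rules via large deviations*, Journal of Functional Analysis **270** (2016), 509–559.

[9] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Mathematics, vol. 1317, Springer, 1988, pp. 84–106.

[10] A. Guionnet and J. Husson, *Asymptotics of $k$ dimensional spherical integrals and applications*, ALEA **19** (2022), 769–797.

[11] J. Husson and B. McKenna, *Large deviations for the largest eigenvalue of generalized sample covariance matrices*, Electronic Journal of Probability **29** (2024).

[12] R. Killip and B. Simon, *Sum rules for Jacobi matrices and their applications to spectral theory*, Annals of Mathematics **158** (2003), 253–321.

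[13] F. Kovačević, Y. Zhang, and M. Mondelli, *Spectral estimators for multi-index models: Precise asymptotics and optimal weak recovery*, Conference on Learning Theory, PMLR 291, 2025, pp. 3354–3404.

[14] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[15] Z. Liao and M. W. Mahoney, *Hessian eigenspectra of more realistic nonlinear models*, Advances in Neural Information Processing Systems **34** (2021).

[16] H. Liu, P. Wang, and L. Balzano, *A concentration inequality for the covariance matrix of an arbitrary subset of random vectors*, 2026, arXiv:2606.24766.

[17] A. Maillard, *Large deviations of extreme eigenvalues of generalized sample covariance matrices*, Europhysics Letters **133** (2021), 20005.

[18] A. Montanari and Z. Wang, *Phase transitions for feature learning in neural networks*, 2026, arXiv:2602.01434.

[19] S. Péché, *Limiting ESD for a weighted sample covariance matrix*, 2026, arXiv:2610.40368.

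[20] S. Petkov, *Spectral outliers of self-coupled covariance matrices with exact zero weights*, 2026, hexagon:2611.00662v1.

[21] F. Rubio and X. Mestre, *Spectral convergence for a general class of random matrices*, Statistics & Probability Letters **81** (2011), 592–602.

[22] D. Russo and J. Zou, *Controlling bias in adaptive data analysis using information theory*, Artificial Intelligence and Statistics, PMLR 51, 2016.

[23] J. W. Silverstein and Z. D. Bai, *On the empirical distribution of eigenvalues of a class of large dimensional random matrices*, Journal of Multivariate Analysis **54** (1995), 175–192.

[24] J. W. Silverstein and S.-I. Choi, *Analysis of the limiting spectral distribution of large dimensional random matrices*, Journal of Multivariate Analysis **54** (1995), 295–309.

[25] V. Strassen, *The existence of probability measures with given marginals*, Annals of Mathematical Statistics **36** (1965), 423–439.

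[26] Z. Wang, D. Wu, and Z. Fan, *Nonlinear spiked covariance matrices and signal propagation in deep neural networks*, Conference on Learning Theory, PMLR 247, 2024.

[27] J. G. Wendel, *A problem in geometric probability*, Mathematica Scandinavica **11** (1962), 109–111.

[28] X. Xie, *The injectivity threshold of a Gaussian ReLU layer*, 2026, arXiv:2610.07492.
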